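# A Least Squares Proof of the 25% Breakdown Point of the Quadratic Inference Function Estimator

Claude

*Autonomous unpublished manuscript*

Park and Lindsay (1999) estimate a location parameter by combining two scores in a quadratic inference function (QIF). One is the mean score. The other is a nonzero, bounded, monotone score that vanishes at zero and has opposite limits at $\pm\infty$. We give a short proof of their theorem that the asymptotic breakdown point is 25%. The setting is theirs: the data are independent and identically distributed, the bounded score is unbiased and nondegenerate, and the positions to be replaced are fixed in advance. The proof treats the QIF as a least squares problem and needs no moment expansions or matrix inversion. It also shows that for any sample of $n\ge2$ distinct values, even when the positions are chosen adversarially, breakdown first occurs at $\lfloor n/4\rfloor$ or $\lfloor n/4\rfloor+1$ replacements. An example shows that this last statement can fail for tied data.

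**Key Words:** Breakdown point; Quadratic inference function; Least squares; Location model; Replacement contamination.

## 1 Introduction

The mean is efficient at the normal model, but one outlier can carry it anywhere. The median resists outliers at a cost in efficiency. Park and Lindsay (1999) showed that the two can be combined by minimizing a QIF. Efficiency at the normal model follows from the variance formula of Hansen (1982) and the information identity. Our subject is their robustness theorem (their Theorem 9), which gives the breakdown point $1/4$.

Their argument puts a fraction $\varepsilon$ of the data at one large value $M$ and writes the parameter as $\eta M$. It expands five sample moments, with separate cases for $\eta$, substitutes them into the QIF, and compares three local minima. This identifies the two competing values, $\varepsilon$ and $(1-2\varepsilon)^2$, which agree at $\varepsilon=1/4$. Two matters are left open. Other arrangements of the outliers are not considered. Also, at the decisive value $\eta=1/2$ the rescaled second moment matrix has a singular limit, so the limiting moments do not determine the limiting QIF. We know of no other proof.

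We keep their two competing values and their idea of a minimum about halfway to the outliers, but we never evaluate the QIF. Its complement is a residual sum of squares. Any trial fit bounds that sum from above, while dropping observations or averaging within groups bounds it from below. Four such bounds prove the theorem, for arbitrary outliers and for discontinuous scores.

Section 2 sets up the least squares problem, and Section 3 proves the theorem. Section 4, which is not needed for that proof, gives the finite-sample extension and the example with ties.

## 2 The QIF as a Residual Sum of Squares

This section defines the estimator and records the elementary facts that we need. The QIF comes from the generalized method of moments of Hansen (1982), and Lindsay and Qu (2003) give an exposition. Its interpretation as a projection is in Park and Lindsay (1999). The regression form below is also familiar as the quadratic case of generalized empirical likelihood (Newey and Smith, 2004).

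Throughout, $\psi:\mathbb R\to\mathbb R$ is monotone, bounded and not identically zero, with $\psi(0)=0$ and $\psi(\infty)=-\psi(-\infty)$. It need not be continuous or odd. For a sample $\mathbf y\in\mathbb R^n$, let $\mathbf B$ be the $n\times2$ matrix with rows $\big(y_i-\theta,\ \psi(y_i-\theta)\big)$. The QIF is

$$Q(\theta;\mathbf y)=\tfrac1n\,\mathbf 1^T\mathbf B(\mathbf B^T\mathbf B)^+\mathbf B^T\mathbf 1,$$

where $+$ denotes the Moore–Penrose inverse.

Since $\mathbf B(\mathbf B^T\mathbf B)^+\mathbf B^T$ is the orthogonal projection onto the column space of $\mathbf B$, Pythagoras' theorem gives

$$N(\theta;\mathbf y):=n\{1-Q(\theta;\mathbf y)\}=\min_{a,b}\sum_{i=1}^n\big\{1-a(y_i-\theta)-b\,\psi(y_i-\theta)\big\}^2 .\tag{1}$$

Thus minimizing $Q$ means maximizing $N$. Multiplying $\psi$ by a nonzero constant does not change (1), so we take $\psi$ nondecreasing with $\psi(\pm\infty)=\pm1$.

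Write $N^*(\mathbf y)=\sup_\theta N(\theta;\mathbf y)$. Then

$$N^*(\mathbf y)\ge1,\qquad N(\theta;\mathbf y)\le\|\mathbf y\|^2/\theta^2\quad(\theta\ne0).\tag{2}$$

The first inequality holds because the first residual equals 1 when $\theta=y_1$. The second comes from the trial fit $a=-1/\theta$, $b=0$. In particular, every maximizing sequence for $N(\cdot\,;\mathbf y)$ is bounded.

**Definition 1.** *The **QIF estimator** $t_n(\mathbf y)$ is any maximizer of $N(\cdot\,;\mathbf y)$ or, more generally, any limit of a maximizing sequence.*

The second alternative allows for a supremum that is not attained. Our results hold however the choice is made.

## 3 Asymptotic Breakdown Point

We now prove the theorem, using the replacement notion of breakdown of Donoho and Huber (1983).

**Definition 2.** *Let $\mathbf x\in\mathbb R^n$ and $I\subset\{1,\dots,n\}$. The estimator **breaks down on $I$** if $t_n(\mathbf y)$ is unbounded as $\mathbf y$ ranges over the samples that agree with $\mathbf x$ outside $I$. The **breakdown point** is*

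$$\varepsilon_n^*(\mathbf x)=\tfrac1n\min\big\{m:\ t_n\text{ breaks down on }\{1,\dots,m\}\big\}.$$

Fixing the positions keeps the retained observations a random sample from the model, as they are in Park and Lindsay's proof. Note that breakdown on $I$ implies breakdown on every larger set.

Suppose that $m$ observations are replaced and $k=n-m$ are kept. The idea is that distant outliers make $N$ about $k$ near the retained data, whereas the largest value they can produce far away is about $4km/n$. The second number exceeds the first exactly when $m>n/4$.

**Lemma 1.** *Let $I$ have $m$ elements, $0<m<n$, and let $G$ be its complement.*

(1) *If $m>n/4$, then $t_n$ breaks down on $I$.*

(2) *Suppose that for some $\theta_0$ the numbers $v_i=\psi(x_i-\theta_0)$, $i\in G$, are not all zero, and put $\delta=(\sum_Gv_i)^2/\sum_Gv_i^2$. If $m<n/4-\delta/3$, then $t_n$ does not break down on $I$.*

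*Proof.* The sample $\mathbf x$ and the set $I$ are fixed in all limits below.

(1) We choose the parameter first and the outliers second. Let $\theta\to\infty$, and define $p$ and $c$ by

$$\frac1k\sum_{i\in G}\big(x_i-\theta,\ \psi(x_i-\theta)\big)=-p\,(c,1),$$

so that $p\to1$ and $c\to\infty$. For large $\theta$, the nondecreasing map $s\mapsto c\psi(s)$ sends $[c/2,c]$ into itself. It therefore has a fixed point $\tau$, namely the supremum of those $s$ in the interval with $s\le c\psi(s)$ (Tarski, 1955).

Put every outlier at $M=\theta+\tau$. Its score vector is then $q\,(c,1)$, where $q=\psi(\tau)\to1$. Hence, with $z=ac+b$, the residuals in (1) average $1+pz$ on $G$ and equal $1-qz$ on $I$. By convexity of the square,

$$N(\theta;\mathbf y)\ge\min_z\big\{k(1+pz)^2+m(1-qz)^2\big\}=\frac{km(p+q)^2}{kp^2+mq^2}\longrightarrow\frac{4km}{n}.\tag{3}$$

On the other hand, the trial fit $a=1/M$, $b=0$ gives

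$$N(\theta';\mathbf y)\le k+o(1)\quad\text{uniformly for }\theta'\text{ in any bounded set}.\tag{4}$$

Since $4km/n>k$, it follows that $|t_n(\mathbf y)|\to\infty$.

(2) Suppose that breakdown occurs. Then there is a sequence of corrupted samples $\mathbf y$ and points $\theta$ with $|\theta|\to\infty$ and $N(\theta;\mathbf y)=N^*(\mathbf y)-o(1)$. By (2), $\|\mathbf y\|\to\infty$. Pass to a subsequence along which $\theta$ has constant sign and $|y_j|\to\infty$ for one fixed $j\in I$.

All the scores $\psi(x_i-\theta)$, $i\in G$, tend to the same limit $\sigma=\pm1$. Since $|\psi|\le1$ and $k>m$, the trial fit $a=0$, $b=\sigma(k-m)/n$ at $\theta$ gives

$$N^*(\mathbf y)\le k\Big(\frac{2m}n\Big)^2+m\Big(\frac{2k}n\Big)^2+o(1)=\frac{4km}n+o(1).\tag{5}$$

Now consider the least squares fit $f_i=au_i+bv_i$ at $\theta_0$, where $u_i=y_i-\theta_0$ and $v_i=\psi(u_i)$. It is a projection of $\mathbf 1$, so $|f_i|\le\sqrt n$. Fix $l\in G$ with $v_l\ne0$. Eliminating $b$ gives

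$$a\,(u_jv_l-u_lv_j)=f_jv_l-f_lv_j .$$

The right side is bounded and $|u_jv_l-u_lv_j|\to\infty$, so $a\to0$. Thus one distant outlier switches off the mean score on $G$. Dropping the residuals on $I$, we obtain

$$N^*(\mathbf y)\ge\sum_{i\in G}(1-f_i)^2=\sum_{i\in G}(1-bv_i)^2+o(1)\ge k-\delta+o(1).\tag{6}$$

But $k-4km/n=(k/n)(n-4m)>\tfrac34(n-4m)>\delta$, so (5) and (6) contradict each other. □

**Theorem 2** (Park and Lindsay, 1999, Theorem 9). *Let $\psi$ be as in Section 2. Let $X_i=\theta_0+Z_i$, where the $Z_i$ are independent and identically distributed with $E\psi(Z_1)=0<E\psi(Z_1)^2$. Then $\varepsilon_n^*(X_1,\dots,X_n)\to1/4$ almost surely.*

*Proof.* Lemma 1(1) gives $n\varepsilon_n^*\le\lfloor n/4\rfloor+1$ for $n\ge2$. For the reverse bound, fix a rational $\varepsilon\in(0,1/4)$ and take $I=\{1,\dots,\lceil\varepsilon n\rceil\}$. By the strong law of large numbers, almost surely

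$$\sum_G\psi(Z_i)=o(n),\qquad \sum_G\psi(Z_i)^2\sim(1-\varepsilon)\,n\,E\psi(Z_1)^2 .$$

Hence $\delta=o(n)$, and Lemma 1(2) gives $\varepsilon_n^*>\varepsilon$ for all large $n$. Let $\varepsilon\uparrow1/4$. □

No moment of $Z_1$ is required, so the Cauchy model is included. The condition $E\psi(Z_1)=0$ is part of Park and Lindsay's requirement that the scores be unbiased. The condition $E\psi(Z_1)^2>0$ is implicit in their proof, which divides by the sample version of this quantity.

That last condition can be dropped if the mean score is unbiased too. Indeed, if $\psi(Z_1)=0$ almost surely and $EZ_1=0$, then every corrupted sample satisfies

$$N(\theta_0;\mathbf y)\ge\min_a\sum_G(1-aZ_i)^2=k-o(n),$$

and this bound takes the place of (6).

The step $a\to0$ is related to the finding of Qu and Song (2004) that QIF estimators have a redescending property. Their analysis is based on the influence function.

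## 4 Replacement at Arbitrary Positions

In this section the positions may be chosen after the data are seen, as Donoho and Huber (1983) allow. Define

$$\varepsilon_n^{**}(\mathbf x)=\tfrac1n\min\big\{|I|:\ t_n\text{ breaks down on }I\big\}\le\varepsilon_n^*(\mathbf x).$$

The retained observations need no longer look like a sample from the model. However, Lemma 1(2) lets us choose $\theta_0$ to suit them, and an approximate root of their $\psi$-equation is enough.

**Lemma 3.** *For any $x_1<\dots<x_k$ there is a $\theta_0$ such that the numbers $\psi(x_i-\theta_0)$ are not all zero and*

$$\Big\{\sum_i\psi(x_i-\theta_0)\Big\}^2\le\sum_i\psi(x_i-\theta_0)^2 .$$

*Proof.* Take $h>0$ smaller than every gap $x_{i+1}-x_i$. The function $S(\theta)=\sum_i\psi(x_i-\theta)$ runs from $k$ down to $-k$, so $S(\theta)>0\ge S(\theta+h)$ for some $\theta$. Put $v_i=\psi(x_i-\theta)$ and $w_i=\psi(x_i-\theta-h)$. Summing the inequalities $v_i\le w_{i+1}$ gives

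$$S(\theta)-v_k\le S(\theta+h)-w_1 .$$

If the left side is at most zero, then $0<S(\theta)\le v_k$, and we take $\theta_0=\theta$. Otherwise the right side is positive, so $w_1<S(\theta+h)\le0$, and we take $\theta_0=\theta+h$. □

**Theorem 4.** *Let $\psi$ be as in Section 2, and let $\mathbf x$ consist of $n\ge2$ distinct values. Then*

$$\lfloor n/4\rfloor\le n\,\varepsilon_n^{**}(\mathbf x)\le n\,\varepsilon_n^*(\mathbf x)\le\lfloor n/4\rfloor+1 .$$

*In particular, both breakdown points tend to $1/4$ almost surely under random sampling from any continuous distribution.*

*Proof.* The upper bound is Lemma 1(1). For any $I$ with $0<|I|\le\lfloor n/4\rfloor-1$, Lemma 3 supplies a $\theta_0$ with $\delta\le1$. Since $|I|<n/4-1/3$, Lemma 1(2) rules out breakdown on $I$. □

Some restriction on ties is necessary here. Take $\psi=\operatorname{sign}$, and let the observations be $\pm1$ with equal probabilities, so that both scores are unbiased at zero. For large $n$, replace $m=\lceil0.24n\rceil$ of the observations equal to $+1$, placing the outliers at $M$ as in the proof of Lemma 1(1). The bound (3) did not use $m>n/4$, so it still holds.

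For $\theta'$ in a bounded set, let $b$ be the least squares coefficient of the sign score alone on $G$, and let $\delta(\theta')$ be the ratio in Lemma 1(2) at $\theta'$. Both take only finitely many values. The choice $a=(1-b)/(M-\theta')$ fits the outliers exactly once $M>\theta'$. It improves (4) to

$$N(\theta';\mathbf y)\le k-\delta(\theta')+o(1),$$

uniformly on bounded sets as $M\to\infty$.

As $n\to\infty$, the ratio $\delta(\theta')/n$ tends almost surely to $0.24^2/0.76$ for $|\theta'|<1$. It tends to $0.26$ at $\theta'=-1$, to $0.5$ at $\theta'=1$, and to $0.76$ elsewhere. For large $n$ we therefore have

$$k-\min_{\theta'}\delta(\theta')<0.69\,n<0.72\,n<4km/n,$$

and the estimator breaks down. In this model $\limsup\varepsilon_n^{**}\le0.24$ almost surely, whereas $\varepsilon_n^*\to1/4$ by Theorem 2.
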